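\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\lr}{\lambda_{\mathsf{r}}}
\newcommand{\la}{\lambda_{\mathsf{a}}}
\newcommand{\bfv}{\boldsymbol{v}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{Sharp Thresholds for Data-Driven Bee Identification with
Uncoded Addresses over Discrete Memoryless Channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when unordered noisy reads can all be traced back to the DNA
strands that produced them. In the model of Singhvi et al.\ (2023), every word
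of length $n$ is the address of one strand, each strand carries $L$ uniformly
random data symbols unknown to the receiver, and each strand is read exactly
$N$ times. They stated sufficient conditions on $L$ and $N$ for the binary
erasure channel.

We treat every discrete memoryless channel whose input letters are
distinguishable but can be confused. For all $L$ and all $N\le e^{cn}$, where
$c>0$ depends on the channel, we compute the optimal probability of
identification up to an additive error $e^{-cn}$. For the binary erasure
channel with erasure probability $p$, it is
\[
\exp\Big(-\tfrac14N^24^n\big(\tfrac{1+p^2}{2}\big)^{n+L}-\tfrac14\,n2^np^{2N}\Big).
\]
Thus the least sufficient number of reads is asymptotically half of the earlier
bound. For $N=\Theta(n)$, the earlier data length is more than is needed when
$p>2-\sqrt3$, and is in fact insufficient when $p<2-\sqrt3$.
\end{abstract}

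\section{Introduction}

The density and longevity of DNA make it a natural medium for archives, and
many prototypes have followed the experiments in~\cite{Church,Goldman};
see~\cite{SH} for a survey. In these systems a file is spread over many short
\emph{strands}, which are kept in a common pool. Sequencing the pool returns
several noisy \emph{reads} of each strand, with no record of which strand gave
which read. Each strand therefore begins with an address, but the address
suffers the same noise as the data behind it.

One remedy is to cluster the reads by similarity~\cite{Organick,Rashtchian}.
Another is to view the addresses as the barcodes of the bee identification
problem~\cite{TTV,TM}, in which known codewords must be matched with their
shuffled noisy copies. In~\cite{CKVY}, Chrisnata et al.\ took this view with
$N$ reads per strand and decoded from the addresses alone.

In~\cite{SBKY}, Singhvi, Boruchovsky, Kiah and Yaakobi combined the two sources
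of information. They let every binary word of length $n$ be an address,
appended $L=\beta n$ random data bits, and asked for which $\beta$ and $N$ all
reads can be identified. Their main theorem states that, for the binary erasure
channel $\mathsf{BEC}(p)$, it suffices to have $\beta\ge\beta_{\mathsf{Th}}$ and
$N\ge N_{\mathsf{Th}}$. For a fixed error probability and $N=\Theta(n)$, these
thresholds satisfy
\begin{equation}\label{eq:old}
\beta_{\mathsf{Th}}\to\frac{\log_2(1+2p-p^2)}{1-\log_2(1+2p-p^2)},
\qquad
\frac{N_{\mathsf{Th}}}{n}\to\frac{1}{\log_2(1/p)} .
\end{equation}
Sufficient conditions for the deletion channel were later given
in~\cite{deletion}. Neither paper proves a converse for a receiver that uses the
data.

Two other works are close to ours. In~\cite{CMK}, Cullina, Mittal and Kiyavash
found the first-order threshold for matching \emph{known} random words with one
noisy copy each. In~\cite{CW}, Chachamovitz and Weinberger bounded the error
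exponent of optimal clustering when the words are unknown but their number is
\emph{constant}. Here the strands are both unknown and exponentially many. Our
setting also differs from multi-view matching~\cite{WYFM,WH}, where the
observations arrive grouped into views that hold one copy of each object.

In this work, we answer the question of~\cite{SBKY} for every nondegenerate
discrete memoryless channel, provided that $N\le e^{cn}$ for a constant $c>0$
that depends on the channel. We show that only two kinds of error matter. Two
reads may trade strands, or two strands with neighbouring addresses may trade
addresses. These errors occur almost independently, at explicit rates $\lr$ and
$\la$, and the optimal probability of identification is within $e^{-cn}$ of
$e^{-\lr-\la}$ (Theorem~\ref{thm:main}). For subexponential $N$, this locates
the thresholds on $L$ and $N$ up to additive constants. For $\mathsf{BEC}(p)$,
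the limits in~\eqref{eq:old} are replaced by
\[
\beta^\star=\frac{1+\log_2(1+p^2)}{1-\log_2(1+p^2)},
\qquad
\nu^\star=\frac{1}{2\log_2(1/p)},
\]
and neither can be lowered. The value $\beta^\star$ agrees with the threshold
of~\cite{CMK} for known words, so to first order no extra strand length is needed
to make up for the unknown data. Our results concern the optimal receiver. We do
not study the number of data comparisons, which is the second problem
of~\cite{SBKY}.

\section{Problem Formulation}\label{sec:prob}

Let $\Sigma$ be an alphabet of size $q\ge2$. The set of addresses is
$C=\Sigma^n$, and $M=q^n$. The data parts $D=(d_x)_{x\in C}$ are independent and
uniform over $\Sigma^L$. The strand with address $x$ is $z_x=(x,d_x)$, and its
length is $\ell\triangleq n+L$. We write $Z=\{z_x:x\in C\}$ and $\beta=L/n$. The
first $n$ letters of any word in $\Sigma^\ell$ are called its address.

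An \emph{$N$-permutation} is an $N$-to-one map from $[MN]=\{1,\dots,MN\}$ onto
$C$. The \emph{true} $N$-permutation $\pi$ is uniformly random and independent
of $D$. The channel $\cS$ is memoryless, with a finite output alphabet and
transition probabilities $W(y|a)$. Given $(D,\pi)$, the reads
$Y=(Y_j)_{j\in[MN]}$ are independent, and $Y_j$ has law $W(\cdot|z_{\pi(j)})$.
The receiver sees only $Y$. The best achievable probability of recovering $\pi$
is
\[
P^*(L,N)\triangleq\E\Big[\max_\psi P(\pi=\psi\mid Y)\Big].
\]

\begin{problem}[{\cite[Problem 1]{SBKY}}]\label{prob}
For a channel $\cS$ and $\epsilon\in(0,1)$, describe the pairs $(L,N)$ with
$P^*(L,N)\ge1-\epsilon$.
\end{problem}

For words $v,v'$ of equal length, let $B(v,v')=\sum_y\sqrt{W(y|v)W(y|v')}$ be
their Bhattacharyya coefficient. It is the product of the coefficients of the
individual letters. Put
\[
b\triangleq\max_{a\ne a'}B(a,a'),\qquad
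\theta\triangleq\frac1{q^2}\sum_{a,a'\in\Sigma}B(a,a')^2 .
\]
We assume throughout that $\cS$ is \emph{nondegenerate}, meaning that $0<b<1$.
The excluded channels are trivial: if $b=0$ then every read reveals its address,
and if $b=1$ then two letters have the same output law. The assumption gives
$1/q<\theta<1$. We define
\[
\beta^\star\triangleq\frac{2\ln q}{\ln(1/\theta)}-1,\qquad
\nu^\star\triangleq\frac{\ln q}{2\ln(1/b)},
\]
so that $M^2\theta^{(1+\beta^\star)n}=1$ and $Mb^{2\nu^\star n}=1$.

We write $d_H$ for Hamming distance, and $\|\cdot\|$ and $\|\cdot\|_F$ for the
operator and Frobenius norms. Throughout, $n$ is sufficiently large, and implied
constants do not depend on $n$, $L$ or $N$.

Section~\ref{sec:swaps} introduces the two kinds of error and their rates.
Section~\ref{sec:sep} shows that the strands are well separated in a spectral
sense. Section~\ref{sec:unique} uses this to rule out all other errors. In
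Section~\ref{sec:analysis} we compute $P^*$ and answer Problem~\ref{prob}, and in
Section~\ref{sec:bec} we compare the answer with that of~\cite{SBKY}.

\section{Read Swaps and Address Swaps}\label{sec:swaps}

We call a choice of data parts together with an $N$-permutation a
\emph{configuration}. The true configuration is $\omega=(D,\pi)$.

\begin{definition}
Let $x\ne x'$ be addresses. A \textbf{read swap} on $\{x,x'\}$ modifies $\omega$
by exchanging one read of $x$ with one read of $x'$ and keeping the data. If
$d_H(x,x')=1$, the \textbf{address swap} on $\{x,x'\}$ exchanges the data parts
of $x$ and $x'$ together with all their reads. In both cases, $\{x,x'\}$ is the
\textbf{support} of the swap.
\end{definition}

Suppose that two known words $v,v'$ are each read once and the outputs are
shuffled. The best guess of their order is wrong with probability
\[
\err(v,v')\triangleq\frac12\sum_{y,y'}
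\min\big\{W(y|v)W(y'|v'),\,W(y|v')W(y'|v)\big\}\le B(v,v')^2 .
\]
Let $V,V'$ be independent and uniform over $\Sigma^\ell$, and let $a^N$ denote
the letter $a$ repeated $N$ times. The rates of the two kinds of error are
\begin{equation}\label{eq:rates}
\lr\triangleq\frac{M^2N^2}{2}\,\E[\err(V,V')],\qquad
\la\triangleq\frac{nM}{2q}\sum_{(a,a'):\,a\ne a'}\err(a^N,a'^N).
\end{equation}
We first find their orders of magnitude.

\begin{lemma}\label{lem:rates}
There are $\chi,\chi'\in\{0,1\}$, depending only on $\cS$, such that
\[
\lr=\Theta\big(M^2N^2\theta^\ell\,\ell^{-\chi/2}\big),\qquad
\la=\Theta\big(nMb^{2N}N^{-\chi'/2}\big).
\]
\end{lemma}

\begin{proof}
Let $Q$ be a distribution on $\Sigma^2$ with
$\theta_Q\triangleq\sum Q(a,a')B(a,a')^2>0$, and draw the $m$ letter pairs of
$(v,v')$ independently from $Q$. The identity
$\min\{r,r'\}=\sqrt{rr'}\,e^{-|\ln(r/r')|/2}$ gives
\[
\E[\err(v,v')]=\tfrac12\,\theta_Q^m\;\E\big[e^{-|S_m|/2}\big].
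\]
Here $S_m$ is a sum of $m$ independent copies of
$\ln\frac{W(y|a')W(y'|a)}{W(y|a)W(y'|a')}$, where $(a,a',y,y')$ has probability
proportional to $Q(a,a')\sqrt{W(y|a)W(y|a')W(y'|a)W(y'|a')}$. The summands are
bounded, and exchanging $y$ with $y'$ shows that they have mean zero.

If the summands vanish identically, then $\E[e^{-|S_m|/2}]=1$. Otherwise, by the
Berry--Esseen theorem, the distribution function of the standardized sum is
uniformly within $O(m^{-1/2})$ of the normal one. Hence $S_m$ lies in any given
unit interval with probability $O(m^{-1/2})$, and it lies in a sufficiently long
fixed interval around $0$ with probability $\Omega(m^{-1/2})$. Therefore
$\E[e^{-|S_m|/2}]=\Theta(m^{-1/2})$.

For $\lr$, take $Q$ uniform and $m=\ell$. For $\la$, take $Q$ to be a point mass
and $m=N$, and note that the pairs with $B(a,a')=b$ dominate the sum.
\end{proof}

\section{Separation of the Strands}\label{sec:sep}

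Most of our work takes place in the following range of parameters. The other
cases are reduced to it in the proof of Theorem~\ref{thm:main}. Let
$L_0\triangleq\lceil(\beta^\star+1)n\rceil$, and let $0<\xi\le\frac12\ln q$ be a
small constant.

\begin{definition}
The pair $(L,N)$ is \textbf{admissible} if $L\le L_0$ and each of $N$,
$M^2\theta^\ell$ and $Mb^{2N}$ is at most $e^{\xi n}$.
\end{definition}

An admissible pair satisfies $n\le\ell\le(\beta^\star+3)n$, $b^N\le M^{-1/4}$ and
$N\ge\nu^\star n/2$.

We measure the similarity of words through a slightly noisier channel. For a
small constant $\eta>0$, put $K(a,a')\triangleq(1-\eta)B(a,a')+\eta$, and extend
$K$ to words by taking products over the letters. The $q\times q$ matrix $K$ is
positive semidefinite with unit diagonal, and so are its tensor powers. With
$\gamma\triangleq\max_{a\ne a'}B(a,a')/K(a,a')<1$, all words $v,v',v''$ satisfy
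\begin{align}
B(v,v')&\le\gamma^{d_H(v,v')}K(v,v'),\label{eq:gain}\\
B(v,v')&\le K(v,v')\le\eta^{-d_H(v',v'')}K(v,v'').\label{eq:lip}
\end{align}
For a set of words $\mathcal V$, let $G_{\mathcal V}$ be the matrix with entries
$K(v,v')$ for distinct $v,v'\in\mathcal V$ and with zero diagonal. We write
$G=G_Z$ and index it by addresses.

We need two more quantities. Let $\zeta\triangleq(1+qb^{N-1}/\eta)^\ell-1$, and for
$|h|<1$ let
\[
\phi(h)\triangleq\frac1{q^2}\sum_{a,a'}B(a,a')^{1+h}
\sum_yW(y|a)^{\frac{1-h}2}W(y|a')^{\frac{1+h}2}.
\]
Then $\phi(0)=\theta$. In $\phi'(0)$, the terms obtained by differentiating the
inner sum cancel when $a$ and $a'$ are exchanged. What remains is
$q^{-2}\sum B(a,a')^2\ln B(a,a')<0$, with zero terms omitted. We fix
$h\in(0,1)$ with $\phi(h)<\theta$.

\begin{lemma}\label{lem:moments}
There is $\tau>0$, depending only on $\cS$, such that for all sufficiently small
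$\eta$ and $\xi$, all large $n$ and all admissible pairs,
\[
\E[\tr G^4]\le e^{-5\tau n},\qquad
\max\big\{b^N,\ \zeta,\ M\theta^L,\ M^2\phi(h)^\ell\big\}\le e^{-\tau n}.
\]
\end{lemma}

\begin{proof}
The second claim follows from $b^N\le M^{-1/4}$, $\zeta=O(nM^{-1/4})$,
$M\theta^L\le e^{\xi n}(q\theta)^{-n}$ and
$M^2\phi(h)^\ell\le e^{\xi n}(\phi(h)/\theta)^\ell$.

For the first claim, regard $K$ as a $q\times q$ matrix. Put $\Lambda=\|K/q\|$,
$\theta_K=\|K/q\|_F^2$ and $\theta_4=q^{-2}\sum K(a,a')^4$. Since
$\|K\|K-K^2$ is positive semidefinite, its diagonal is nonnegative, which means
that $q^{-1}\sum_{a'}K(a,a')^2\le\Lambda$ for every $a$.

The closed walks that contribute to $\tr G^4$ visit four, three or two distinct
addresses, and distinct addresses carry independent data. In each case we average
over the data and then drop the requirement that the addresses be distinct. The
sums factor over the $\ell$ positions, and we get
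\begin{align*}
\E[\tr G^4]
&\le M^4\big(\tr(K/q)^4\big)^\ell
+2M^3\Big(\frac1q\sum_a\Big(\frac1q\sum_{a'}K(a,a')^2\Big)^2\Big)^\ell
+M^2\theta_4^\ell\\
&\le M^4(\Lambda^2\theta_K)^\ell+2M^3(\Lambda\theta_K)^\ell+M^2\theta_4^\ell\\
&\le e^{2\xi n}\Big[\Big(\frac{\Lambda^2\theta_K}{\theta^2}\Big)^\ell
+2\Big(\frac{\Lambda\theta_K}{\theta^{3/2}}\Big)^\ell
+\Big(\frac{\theta_4}{\theta}\Big)^\ell\Big].
\end{align*}
Consider $\eta=0$, where $\theta_K=\theta$. Since $b<1$, the matrix $B$ has rank
at least two, so $\Lambda<\sqrt\theta$. Since $0<b<1$, we also have
$\theta_4<\theta$. Thus the three ratios are less than one, and by continuity
they stay bounded away from one for all small $\eta$. As $\ell\ge n$, the claim
follows.
\end{proof}

We now fix the constants, keeping $\eta$ and $\xi$ small enough for
Lemma~\ref{lem:moments}. Let $\alpha=\tau/10$. Choose $\eta$ with
$(\theta_K/\theta)^{\beta^\star+3}\le e^{\alpha/2}$. Define $\delta>0$ by
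$(b\eta)^{-\delta}=e^{\alpha}$. Finally, choose $\xi\le\alpha/2$ with
$e^{\xi}\gamma^{\delta/2}<1$ and $e^{2\xi}\theta<1$. All of these depend only on
$\cS$. From here through Lemma~\ref{lem:poisson}, we assume that $(L,N)$ is
admissible. In particular,
\begin{equation}\label{eq:frob}
N\le e^{\alpha n/2},\qquad \E\|G\|_F^2\le M^2\theta_K^\ell\le e^{\alpha n}.
\end{equation}

\begin{definition}
A set $\mathcal V\subseteq\Sigma^\ell$ is \textbf{separated} if
$\|G_{\mathcal V}\|\le e^{-\tau n}$ and $\|G_{\mathcal V}\|_F^2\le e^{2\alpha n}$.
\end{definition}

\begin{corollary}\label{cor:sep}
The set $Z$ is separated with probability at least $1-2e^{-\alpha n}$. Subsets of
a separated set are separated, and distinct words of a separated set are at
Hamming distance more than $2\delta n$.
\end{corollary}

\begin{proof}
The first claim follows from $\|G\|^4\le\tr G^4$, Lemma~\ref{lem:moments},
\eqref{eq:frob} and Markov's inequality. Passing to a principal submatrix
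increases neither norm. Finally, $\eta^{d_H(v,v')}\le K(v,v')\le e^{-\tau n}$ and
$\delta\ln(1/\eta)\le\alpha$ give $d_H(v,v')\ge10\delta n$.
\end{proof}

\section{Uniqueness of the $N$-Permutation up to Swaps}\label{sec:unique}

Let $\omega'=(D',\psi)$ be drawn from the posterior distribution given $Y$,
conditionally independently of $\omega$. Comparing the truth with such a sample
is a standard device in planted problems; see, for example,~\cite{DWXY}. Its
advantage here is that $\omega'$ has the same law as $\omega$, so
Corollary~\ref{cor:sep} applies to its strands too. We break the difference
between $\omega$ and $\omega'$ into connected pieces.

\begin{definition}
Given $\omega$, a \textbf{patch} $\fp$ consists of a set $S\subseteq C$ with
$|S|\ge2$, a word $z'_x\in\Sigma^\ell$ with address $x$ for each $x\in S$, and an
$N$-to-one map $\psi:\pi^{-1}(S)\to S$ such that the edges $\{\pi(j),\psi(j)\}$
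connect $S$. The patch is \textbf{separated} if $\{z'_x:x\in S\}$ is separated.
Its \textbf{weight} is
\[
w(\fp)\triangleq\prod_{j\in\pi^{-1}(S)}B(z_{\pi(j)},z'_{\psi(j)}).
\]
\end{definition}

Every swap is a patch. For a configuration $(D',\psi)$, consider the graph on $C$
with edges $\{\pi(j),\psi(j)\}$, $j\in[MN]$. Each component $S$ satisfies
$\pi^{-1}(S)=\psi^{-1}(S)$, so it defines a patch if $|S|\ge2$. We say that the
configuration \emph{contains} these patches.

An \emph{attribution} is a family $\bfv=(v_j)_{j\in[MN]}$ of words in
$\Sigma^\ell$, which may depend on $\omega$ but not on $Y$. Its likelihood ratio
is $\rho(\bfv)=\prod_jW(Y_j|v_j)/W(Y_j|z_{\pi(j)})$. Summing over each read
separately, as in~\cite[Lemma 7]{CMK}, gives
\begin{equation}\label{eq:pair}
\E\Big[\sqrt{\rho(\bfv)\rho(\bfv')}\ \Big|\ \omega\Big]\le\prod_jB(v_j,v'_j).
\end{equation}
A patch $\fp$ attributes each read $j\in\pi^{-1}(S)$ to $z'_{\psi(j)}$ and every
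other read to its true strand. We denote the resulting ratio by $\rho_\fp$.

\begin{lemma}\label{lem:switch}
For every patch $\fp$, we have $P(\omega'\text{ contains }\fp\mid\omega)\le w(\fp)$.
\end{lemma}

\begin{proof}
Fix $\omega$ and $Y$. In a configuration that contains $\fp$, restore the true
data on $S$ and the true assignment on $\pi^{-1}(S)$. This map is injective. The
prior is uniform, so the posterior probability of a configuration is $\rho_\fp$
times that of its image. Hence $\omega'$ contains $\fp$ with conditional
probability at most $\min\{1,\rho_\fp\}\le\sqrt{\rho_\fp}$. Now
apply~\eqref{eq:pair}, with the true attribution as $\bfv'$.
\end{proof}

The following lemma is the main step. We split the words of a patch into those
near a true strand and the rest, as is done in~\cite{CW} for a constant number of
strands. We then encode the patch as a closed walk and bound the sum over walks by
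a trace, which extends the cycle bound of~\cite{CMK}. The words far from all true
strands are controlled by~\eqref{eq:gain} and the positive semidefiniteness of
$K$.

\begin{lemma}\label{lem:count}
If $Z$ is separated, then the separated patches that are not swaps have total
weight $O(e^{-\alpha n})$.
\end{lemma}

\begin{proof}
\emph{Step 1: encoding a patch.} Fix a separated patch. Call one of its words
\emph{near} if it is within distance $\delta n$ of $z_u$ for some $u\in S$, and
\emph{far} otherwise. By Corollary~\ref{cor:sep}, a near word determines $u$, and
different near words give different $u$. Pair each near word with its $u$. Let
$U\subseteq S$ be the set of unpaired addresses, and pair these with the far words
in lexicographic order. Write $v_u$ for the word paired with $u\in S$, and
$\sigma(u)$ for the address of $v_u$. Then $\sigma$ is a permutation of $S$.

A read $j\in\pi^{-1}(S)$ has \emph{origin} $\pi(j)$ and \emph{destination}
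$\sigma^{-1}(\psi(j))$. It \emph{stays} if these two coincide and lie outside $U$.
Otherwise it \emph{moves}. Form a directed multigraph on $S$ with
\begin{itemize}
\item a \emph{read arc} from origin to destination for each read that moves (a
loop is possible only in $U$), and
\item an \emph{address arc} $u\to\sigma(u)$ for each $u$ with $\sigma(u)\ne u$.
\end{itemize}
Each vertex is the origin of $N$ reads and the destination of $N$ reads, and
$\sigma$ is a permutation. So in-degree equals out-degree for each kind of arc
separately. The multigraph is connected, because for each $j$ the vertex
$\sigma^{-1}(\psi(j))$ is equal or adjacent to both $\pi(j)$ and $\psi(j)$. It
therefore has an Euler tour.

Choose one tour, and record its sequence of vertices, the kind of each arc, and
the read carried by each read arc. This record and the words $v_u$ determine the
patch. A tour with $m$ arcs has $|S|\le m$. Once the vertices are given, each read
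arc can carry at most $N$ different reads.

\emph{Step 2: bounding the weight.} Let $u\notin U$ and
$k=d_H(z_u,v_u)\le\delta n$, and suppose that $i$ reads move into $u$. The $N-i$
reads that stay at $u$ contribute at most $b^{(N-i)k}\le b^{Nk}b^{-i\delta n}$ to
the weight. By~\eqref{eq:lip}, a read that moves from $u'$ to $u$ contributes at
most $\eta^{-\delta n}G_{u'u}$. If instead $u\in U$, then all $N$ reads with
destination $u$ move, and by~\eqref{eq:gain} one with origin $u'$ contributes at
most $\gamma^{\delta n}K(z_{u'},v_u)$. Since $(b\eta)^{-\delta}=e^\alpha$,
\begin{equation}\label{eq:weight}
w(\fp)\le\gamma^{\delta nN|U|/2}
\prod_{u\in S\setminus U}b^{Nd_H(z_u,v_u)}
\prod_{\substack{\text{read arcs }u'\to u\\ u\notin U}}e^{\alpha n}G_{u'u}
\prod_{\substack{\text{read arcs }u'\to u\\ u\in U}}\gamma^{\delta n/2}K(z_{u'},v_u).
\end{equation}
For $u\notin U$, the sum of $b^{Nd_H(z_u,v_u)}$ over the data part of $v_u$ is at
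most $(1+\zeta)\,b^{Nd_H(u,\sigma(u))}$. The data parts other than $d_u$ account
for at most $\zeta\,b^{Nd_H(u,\sigma(u))}$ of this.

Define symmetric nonnegative matrices indexed by $C$ as follows. Let
$A=Ne^{\alpha n}G$, let $H_{uu'}=b^{Nd_H(u,u')}$ for $u\ne u'$ and $H_{uu}=0$, and
let $T=A+H$. The row sums of $H$ are at most $\zeta$, and
$\|H\|_F^2=M((1+(q-1)b^{2N})^n-1)=O(ne^{\xi n})$. Since $Z$ is separated,
\[
\|T\|=O(e^{-8\alpha n}),\qquad \|T\|_F^2=O(e^{5\alpha n}).
\]

\emph{Step 3: patches without far words.} Sum~\eqref{eq:weight} over the data
parts and then over the records. The patches with $U=\emptyset$ and at least three
arcs have total weight at most
\[
\sum_{m\ge3}(1+\zeta)^m\tr T^m\le\sum_{m\ge3}2^m\|T\|^{m-2}\|T\|_F^2
=O(e^{-3\alpha n}).
\]
There are no loops when $U=\emptyset$, so every remaining patch has exactly two
arcs. They are of the same kind, since each kind is balanced. Such a patch is a
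swap unless some $v_u$ has a data part other than $d_u$, or the arcs are address
arcs between addresses at distance at least two. The first possibility has total
weight at most $((1+\zeta)^2-1)\|T\|_F^2$. The second has total weight at most
$(1+\zeta)^2b^{2N}\sum_{u,u'}H_{uu'}\le4Mb^{2N}\zeta$. Both bounds are
$O(e^{-5\alpha n})$.

\emph{Step 4: patches with far words.} Fix a set $U$ of size $k\ge1$ and words
$(v_u)_{u\in U}$ that arise from some separated patch. There are at most
$(Mq^\ell)^k$ choices. The set $\mathcal V=\{v_u:u\in U\}$ is separated, and its
words have distinct addresses $\sigma(u)$. Define two more matrices indexed by
$C$ by
\[
X_{u'u}=N\gamma^{\delta n/2}K(z_{u'},v_u)\quad(u'\in C,\ u\in U),\qquad
J_{u,\sigma(u)}=1\quad(u\in U),
\]
with all other entries zero. Clearly $\|J\|\le1$.

Since $K$ is positive semidefinite on $\Sigma^\ell$, we can represent the words by
vectors with inner products $K(v,v')$. Let the matrices $\Phi_Z$ and
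$\Phi_{\mathcal V}$ have as columns the vectors of $Z$ and of $\mathcal V$. Then
\[
\big\|\big(K(z_{u'},v_u)\big)_{u',u}\big\|
=\|\Phi_Z^{\mathsf T}\Phi_{\mathcal V}\|
\le\|I+G_Z\|^{1/2}\,\|I+G_{\mathcal V}\|^{1/2}\le2 .
\]
Hence $\|X\|\le2(e^\xi\gamma^{\delta/2})^n=o(1)$, and $T'\triangleq T+X+J/8$
satisfies $\|T'\|\le1/4$.

Sum~\eqref{eq:weight} over the data parts of the near words and over the records.
Read arcs into $U$ are counted by $X$. Address arcs out of $U$ are counted by
$J/8$, which costs a factor of at most $8^k$. All other arcs are counted by $T$.
The sum is therefore at most
\[
8^k\gamma^{\delta nNk/2}\sum_{m\ge1}2^m\tr (T')^m
\le8^k\gamma^{\delta nNk/2}\sum_{m\ge1}2^mM4^{-m}
=M\,8^k\gamma^{\delta nNk/2}.
\]
So the patches with far words have total weight at most
$M\sum_{k\ge1}(8Mq^\ell\gamma^{\delta nN/2})^k$. This is $e^{-\Omega(n^2)}$,
because $\ell=O(n)$ and $N\ge\nu^\star n/2$.
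\end{proof}

\begin{corollary}\label{cor:swaps}
With probability $1-O(e^{-\alpha n})$, every patch contained in $\omega'$ is a
swap.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:sep}, the strands of $\omega$ and those of $\omega'$ both
form separated sets with probability at least $1-4e^{-\alpha n}$. In that case
every patch contained in $\omega'$ is separated. Lemmas~\ref{lem:switch}
and~\ref{lem:count} and the union bound complete the proof.
\end{proof}

\section{Analysis of the Identification Probability}\label{sec:analysis}

It remains to show that the swaps act almost independently. By symmetry, we may
compute all expectations with $\pi$ fixed. For a swap $s$, put
\[
g_s\triangleq\frac{\rho_s}{1+\rho_s}\le\min\{1,\sqrt{\rho_s}\},\qquad
f_s\triangleq\min\{g_s,1-g_s\}.
\]
We write $s\sim t$ if the supports of the swaps $s$ and $t$ intersect. For an
address $x$, let
\[
\kappa_x\triangleq
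\frac{\prod_{j\in\pi^{-1}(x)}W(Y_j|z_x)}
{\sum_{d\in\Sigma^L}\prod_{j\in\pi^{-1}(x)}W(Y_j|(x,d))}
\]
be the posterior probability of the true data part given its own reads. If $s$
has support $\{x,x'\}$, put $\kappa_s=\kappa_x\kappa_{x'}$. We begin with three
error terms.

\begin{lemma}\label{lem:errors}
Each of the following sums is $O(e^{-\alpha n})$:
\[
\Delta_1=\sum_{s\sim t,\ s\ne t}\E[g_sg_t],\qquad
\Delta_2=\sum_{s\sim t}\E[g_s]\,\E[g_t],\qquad
\Delta_3=\sum_s\E[g_s(1-\kappa_s)].
\]
\end{lemma}

\begin{proof}
Let $r_x=\sum_{x'}G_{xx'}^2=(G^2)_{xx}$, so that $\sum_xr_x^2\le\tr G^4$. We split
$\Delta_1$ into five cases. In all but the third, we use
$g_sg_t\le\sqrt{\rho_s\rho_t}$ and~\eqref{eq:pair}.
\begin{enumerate}
\item \emph{Read swaps on $\{x,x'\}$ and $\{x,x''\}$ with no common read}, where
possibly $x'=x''$. Such a pair contributes at most $\E[G_{xx'}^2G_{xx''}^2]$. The
total is at most $N^4\,\E[\tr G^4]$.

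\item \emph{Read swaps on $\{x,x'\}$ and $\{x,x''\}$ that share a read of $x$,
with $x'\ne x''$.} Such a pair contributes at most
$\E[G_{xx'}G_{x'x''}G_{x''x}]$. The total is at most
$N^3\,\E[\tr G^3]\le N^3(\E\|G\|_F^2\cdot\E[\tr G^4])^{1/2}$.

\item \emph{Two read swaps on $\{x,x'\}$ that share a read $j$ of $x$.} Given
$\omega$ and $Y_j$, the variables $g_s$ and $g_t$ are independent. Each has
conditional mean at most $\min\{1,R\}$, where
$R=B(z_x,z_{x'})\sqrt{W(Y_j|z_{x'})/W(Y_j|z_x)}$. As
$\min\{1,R\}^2\le R^{1+h}$, the total is at most $N^3M^2\phi(h)^\ell$.

\item \emph{Two address swaps.} Their supports cover three addresses, and they
attribute each of the $3N$ reads of these addresses to different words. The total
is at most $M(qn)^2b^{3N}\le(qn)^2e^{\xi n}b^N$.

\item \emph{A read swap on $\{x,x'\}$ and an address swap.} At least $2N-2$ reads
are affected only by the address swap, and each gives a factor of at most $b$. An
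address swap changes the word attributed to a read in at most one position. So,
by~\eqref{eq:lip}, each of the two reads in the read swap gives a factor of at most
$G_{xx'}/\eta$. A read swap meets at most $2qn$ address swaps, so the total is
$O(nN^2b^{2N}\,\E\|G\|_F^2)$.
\end{enumerate}
By Lemma~\ref{lem:moments} and~\eqref{eq:frob}, all five totals are
$O(e^{-\alpha n})$.

For $\Delta_2$, note that $\E[g_s\mid\omega]\le w(s)$. Grouping the pairs by a
common address gives
\[
\Delta_2\le\sum_x\big(N^2\,\E[r_x]+qnb^{2N}\big)^2
\le2N^4\,\E[\tr G^4]+2(qn)^2Mb^{4N}=O(e^{-\alpha n}).
\]

For $\Delta_3$, we use $1-\kappa_s\le(1-\kappa_x)+(1-\kappa_{x'})$. Let
$\rho_{x,d}$ be the ratio of the attribution that gives the reads of $x$ to $(x,d)$
and changes nothing else. Then $\kappa_x=1/(1+\sum_{d\ne d_x}\rho_{x,d})$, so
$1-\kappa_x\le\sum_{d\ne d_x}\sqrt{\rho_{x,d}}$. Put $k=d_H(d,d_x)$.
By~\eqref{eq:pair} and~\eqref{eq:lip},
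\[
\E\big[\sqrt{\rho_s\rho_{x,d}}\ \big|\ \omega\big]\le
\begin{cases}
G_{xx'}^2\,(b^{N-1}/\eta)^k&\text{if $s$ is a read swap},\\
b^{2N}\,b^{Nk}&\text{if $s$ is an address swap}.
\end{cases}
\]
Summing over $d\ne d_x$ and over the swaps, we get
$\Delta_3\le\zeta\,(N^2\,\E\|G\|_F^2+qnMb^{2N})=O(e^{-\alpha n})$.
\end{proof}

Next, we approximate the posterior by a product over the swaps.

\begin{lemma}\label{lem:product}
We have $P^*(L,N)=\E\big[\prod_s(1-f_s)\big]+O(e^{-\alpha n})$.
\end{lemma}

\begin{proof}
Fix $\omega$ and $Y$. For a set $F$ of swaps with disjoint supports, let
$\Omega_F$ be the set of configurations whose patches are exactly the members of
$F$. These configurations share one $N$-permutation, and it determines $F$ because
$N\ge2$. Their data parts are prescribed on the supports and free elsewhere.
Summing over the free data parts shows that the posterior probability of
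$\Omega_F$ is that of $\Omega_\emptyset$ multiplied by
$\prod_{s\in F}\kappa_s\rho_s$.

Let $\mu$ be the law of a random set that includes each swap $s$ independently
with probability $g_s$. Define $\hat\mu$ in the same way with the probabilities
$\hat g_s=\kappa_s\rho_s/(1+\kappa_s\rho_s)$, which satisfy
$\kappa_sg_s\le\hat g_s\le g_s$. Conditioned on $\omega'\in\bigcup_F\Omega_F$, the
set of patches of $\omega'$ has law $\hat\mu$ conditioned on the supports being
disjoint.

The largest atoms of two distributions differ by at most their total variation
distance. Conditioning on an event moves a distribution, in that distance, by the
probability of the complementary event. Also, $\mu$ and $\hat\mu$ are at distance
at most $\sum_s(g_s-\hat g_s)$, and the largest atom of $\mu$ is
$\prod_s(1-f_s)$. Therefore
\[
\Big|\max_\psi P(\pi=\psi\mid Y)-\prod_s(1-f_s)\Big|
\le P\Big(\omega'\notin\bigcup_F\Omega_F\ \Big|\ \omega,Y\Big)
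+\sum_{s\sim t,\ s\ne t}g_sg_t+\sum_sg_s(1-\kappa_s).
\]
Take expectations, and apply Corollary~\ref{cor:swaps} and
Lemma~\ref{lem:errors}.
\end{proof}

We evaluate the expected product by a Poisson approximation under local
dependence. The bound is of the type given in~\cite{AGG}, and we include the short
argument.

\begin{lemma}\label{lem:poisson}
We have $\E\big[\prod_s(1-f_s)\big]=e^{-\lr-\la}+O(e^{-\alpha n})$.
\end{lemma}

\begin{proof}
The blocks $(d_x,(Y_j)_{j\in\pi^{-1}(x)})$, $x\in C$, are independent, and $f_s$
depends only on the two blocks in its support. Order the swaps, and put
$m_s=\E[f_s]$ and $\Pi_s=\prod_{t<s}(1-f_t)$. Let $\Pi'_s$ be the same product
without the factors for which $t\sim s$. Then $\Pi'_s$ is independent of $f_s$, and
$0\le\Pi'_s-\Pi_s\le\sum_{t<s,\,t\sim s}f_t$. Since $|1-m_s-e^{-m_s}|\le m_s^2$,
\[
\big|\E[(1-f_s)\Pi_s]-e^{-m_s}\E[\Pi_s]\big|
\le m_s^2+\sum_{t<s,\ t\sim s}\big(\E[f_sf_t]+m_sm_t\big).
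\]
Telescoping and using $f_s\le g_s$, we find that $\E[\prod_s(1-f_s)]$ is within
$\Delta_1+\Delta_2$ of $\exp(-\sum_sm_s)$.

To compute $\sum_sm_s$, consider first a read swap on $\{x,x'\}$. Put
$P_0(y,y')=W(y|z_x)W(y'|z_{x'})$ and $P_1(y,y')=P_0(y',y)$. Symmetrizing in $y$ and
$y'$ gives
\[
\E[f_s\mid\omega]=\sum_{y,y':\,P_0>0}P_0\,\frac{\min\{P_0,P_1\}}{P_0+P_1}
=\frac12\sum_{y,y'}\min\{P_0,P_1\}=\err(z_x,z_{x'}).
\]
So the read swaps contribute $\frac12N^2\sum_{x\ne x'}\E[\err(z_x,z_{x'})]$. This
differs from $\lr$ only by the terms in which $V$ and $V'$ have the same address,
and those total at most $N^2M\theta^L=O(e^{-\alpha n})$.

For an address swap, $\rho_s$ depends only on the $2N$ output symbols at the
position where the two addresses differ. If the letters there are $a$ and $a'$,
the same computation gives $m_s=\err(a^N,a'^N)$. Each unordered pair of letters
occurs in $nM/q$ address swaps, so these swaps contribute exactly $\la$.
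\end{proof}

We can now drop admissibility and state the main result.

\begin{theorem}\label{thm:main}
Let $\cS$ be a discrete memoryless channel with $0<b<1$, let $C=\Sigma^n$, and let
the data parts be independent and uniform. There is $c=c(\cS)>0$ such that, for
all sufficiently large $n$, all $L\ge0$ and all $1\le N\le e^{cn}$,
\[
\big|P^*(L,N)-e^{-\lr-\la}\big|\le e^{-cn},
\]
where $\lr$ and $\la$ are given by~\eqref{eq:rates}.
\end{theorem}

\begin{proof}
It suffices to bound the difference by $e^{-\Omega(n)}$, uniformly over all $L$ and
all $N\le e^{\xi n}$. For admissible pairs, this follows from
Lemmas~\ref{lem:product} and~\ref{lem:poisson}.

For the other pairs we use two facts. First, $P^*$ is nondecreasing in $L$, since
the receiver may discard data positions. Second, $P^*(L,N)\le P^\circ(N)$, where
$P^\circ(N)$ is the optimal success probability of a receiver that is told the
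unlabelled partition $\{\pi^{-1}(x):x\in C\}$. Given this partition, the data
portions of the reads are independent of $\pi$ and the address portions. Hence
$P^\circ(N)$ does not depend on $L$.

\emph{Case 1: $Mb^{2N}>e^{\xi n}$.} Then $N<\nu^\star n$. Take letters with
$B(a,a')=b$, and consider the $M/q$ disjoint pairs of addresses that begin with $a$
and $a'$ and agree elsewhere. Reveal the partition and all its labels, except for
the order within each of these pairs. What remains is $M/q$ independent binary
tests. By the proof of Lemma~\ref{lem:rates},
\[
P^\circ(N)\le\big(1-\err(a^N,a'^N)\big)^{M/q}\le\exp(-e^{\xi n/2}).
\]
Also $\la\ge e^{\xi n/2}$, so $P^*$ and $e^{-\lr-\la}$ are both exponentially small.

\emph{Case 2: $Mb^{2N}\le e^{\xi n}$ and $M^2\theta^\ell>e^{\xi n}$.} Let $L'>L$ be
the least integer with $M^2\theta^{n+L'}\le e^{\xi n}$. Then $(L',N)$ is
admissible. By Lemma~\ref{lem:rates}, $\lr\ge e^{\xi n/2}$ at both $L$ and $L'$.
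Thus $P^*(L,N)\le P^*(L',N)=O(e^{-\alpha n})$, and again both quantities are
exponentially small.

\emph{Case 3: $Mb^{2N}\le e^{\xi n}$ and $L>L_0$.} The pair $(L_0,N)$ is
admissible. With data length $L_0$, the sample $\omega'$ has the true partition
unless it contains a patch other than an address swap. By
Corollary~\ref{cor:swaps} and Lemma~\ref{lem:switch}, this has probability at most
\[
O(e^{-\alpha n})+N^2M^2\theta^{n+L_0}
\le O(e^{-\alpha n})+(e^{2\xi}\theta)^n=e^{-\Omega(n)}.
\]
A receiver can draw $\omega'$ and then apply the rule that attains $P^\circ(N)$ to
the partition of $\omega'$. Hence
\[
P^*(L_0,N)\le P^*(L,N)\le P^\circ(N)\le P^*(L_0,N)+e^{-\Omega(n)}.
\]
Finally, $\la$ does not depend on $L$, and $\lr\le(e^{2\xi}\theta)^n$ at both $L$
and $L_0$. So the claim for $L$ follows from the claim for $L_0$.
\end{proof}

For fixed $\epsilon$ and $N\le e^{cn}$, the region in Problem~\ref{prob} is thus
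described by
\[
\lr+\la\le\ln\frac1{1-\epsilon},
\]
up to an additive $O(e^{-cn})$ on the right-hand side. To express this through $L$
and $N$, take $\chi,\chi'$ from Lemma~\ref{lem:rates} and put
\[
L^\star\triangleq\beta^\star n+\frac{2\ln N-\frac{\chi}{2}\ln n}{\ln(1/\theta)},
\qquad
N^\star\triangleq\nu^\star n+\frac{(1-\frac{\chi'}{2})\ln n}{2\ln(1/b)}.
\]

\begin{corollary}\label{cor:threshold}
In the setting of Theorem~\ref{thm:main}, let $n\to\infty$ with $\ln N=o(n)$. Then
$P^*\to1$ if and only if $\min\{L-L^\star,N-N^\star\}\to+\infty$, and $P^*\to0$ if
and only if this minimum tends to $-\infty$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:rates},
\[
\lr=\Theta\big(\theta^{L-L^\star}(n/\ell)^{\chi/2}\big),\qquad
\la=\Theta\big(b^{2(N-N^\star)}(n/N)^{\chi'/2}\big).
\]
In each expression, the second factor is $\Theta(1)$ unless the difference in the
exponent has absolute value $\Omega(n)$, and then the first factor dominates. Now
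apply Theorem~\ref{thm:main}.
\end{proof}

As an example, take the four nucleotides with symmetric substitutions of total
probability $0<p<3/4$. Then $b=2\sqrt{p(1-p)/3}+2p/3$ and $\theta=(1+3b^2)/4$. For
$p=0.01$, this gives $\beta^\star\approx1.06$ and $\nu^\star\approx0.33$.

\section{The Binary Erasure Channel}\label{sec:bec}

We return to the channel of~\cite{SBKY}, for which both rates have closed forms.

\begin{corollary}\label{cor:bec}
Let $\cS=\mathsf{BEC}(p)$ with $0<p<1$. There is $c>0$ such that, for all large
$n$, all $L\ge0$ and all $1\le N\le e^{cn}$,
\[
\Big|P^*(L,N)-\exp\Big(-\frac{N^24^n}{4}\Big(\frac{1+p^2}{2}\Big)^{n+L}
-\frac{n2^np^{2N}}{4}\Big)\Big|\le e^{-cn}.
\]
\end{corollary}

\begin{proof}
The two orders of the outputs of $v$ and $v'$ are both possible exactly when both
outputs are erased wherever $v$ and $v'$ differ. They are then equally likely.
Hence $\err(v,v')=\frac12p^{2d_H(v,v')}$, and we substitute this
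in~\eqref{eq:rates}.
\end{proof}

Here $b=p$, $\theta=(1+p^2)/2$ and $\chi=\chi'=0$. We compare the resulting
thresholds with~\eqref{eq:old}, for fixed $\epsilon$ and $N=\Theta(n)$; see
Table~\ref{tab}. For every $p$, we have $N^\star/N_{\mathsf{Th}}\to1/2$. The reason
is that $N_{\mathsf{Th}}$ requires each strand to determine its own address. A
strand with one unresolved address bit can still be labelled by elimination, and
the dominant error needs its neighbour to lose the same bit.

\begin{table}[ht]
\centering
\caption{Limiting thresholds for $\mathsf{BEC}(p)$ with $N=\Theta(n)$.}
\label{tab}
\begin{tabular}{cccccc}
\toprule
$p$&$\nu^\star$&$N_{\mathsf{Th}}/n$&$\beta^\star$&$\beta_{\mathsf{Th}}$&$\beta_0$\\
\midrule
0.1&0.15&0.30&1.03&0.34&1.67\\
0.3&0.29&0.58&1.28&1.47&3.93\\
0.5&0.50&1.00&1.95&4.19&9.38\\
0.9&3.29&6.58&12.9&137&276\\
\bottomrule
\end{tabular}
\end{table}

For the data length, $\lim\beta_{\mathsf{Th}}-\beta^\star$ has the same sign as
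\[
(1+2p-p^2)^2-2(1+p^2)=(1-p^2)(4p-p^2-1).
\]
Thus, for $p>2-\sqrt3$, data parts shorter than those of~\cite{SBKY} suffice. The
gain is unbounded as $p\to1$, since $\beta^\star\sim2\ln2/(1-p)$ whereas
$\lim\beta_{\mathsf{Th}}\sim2\ln2/(1-p)^2$.

For $p<2-\sqrt3$ the inequality is reversed, and~\cite[Theorem 1]{SBKY} does not
hold as stated. Indeed, take $N=\lceil N_{\mathsf{Th}}\rceil$ and
$L=\lceil\beta n\rceil$ for a fixed $\beta$ between $\lim\beta_{\mathsf{Th}}$ and
$\beta^\star$. These parameters meet its hypotheses for large $n$, yet $P^*\to0$ by
Corollary~\ref{cor:bec}. The failure is not an artefact of identical reads. The
expected number of identical pairs from different strands is at most
$M^2N^2(p^2+(1-p)^2/2)^\ell$, which tends to zero for $\beta$ close to
$\beta^\star$ because $p^2+(1-p)^2/2<\theta$. The gap lies in the proof
of~\cite[Lemma 3]{SBKY}. It treats the $N$ reads of a strand as independently
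confusable, although all of them depend on the same data.

The stronger condition $\beta\ge\beta_0$ of~\cite[Lemma 7]{SBKY} rests on a union
bound and is not affected by this gap. Its limit is
\[
\frac{1+\log_2(1+2p-p^2)}{1-\log_2(1+2p-p^2)},
\]
which exceeds $\beta^\star$ for every $0<p<1$.

\end{document}
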